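# TANGENT SPACE ESTIMATION WITHOUT DESIGN CONDITIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recovery bounds for local polynomial tangent estimators assume a well-conditioned design, or a sampling density bounded away from zero. We remove both assumptions. For every finite sample near a $C^\beta$ manifold of dimension $d$, any polynomial fit with a small residual has an accurate tangent, except at anchors in a set with $(d-1)$-dimensional covering numbers. The fit needs no localization, and a suitable one is obtained from a convex program without a bandwidth. For independent samples whose average law gives balls of radius $s$ mass $O(s^\alpha)$, we determine the minimax tail of the error at a random anchor, up to constants. Uniform consistency is possible exactly when $\alpha>d-1$, which includes singular laws. For a Lipschitz Hessian, an average density bounded only from above, and arbitrary noise of size $\sigma$, the minimax mean error has order $n^{-\min\{2/d,\,3/(d+2)\}}+\sigma^{2/3}$, up to a logarithm when $d=4$.

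## 1 INTRODUCTION

A tangent estimate is only as good as the arrangement of the points behind it. If the neighbors of an anchor lie on a hypersurface inside the manifold, the manifold can be tilted about that hypersurface without moving any observation. Scan lines, thin strips and fractal supports can come close to this situation. The question of this paper is: *at how many anchors can a sample fail to determine the tangent?*

Our starting point is Theorem 3.1 of Anonymous (2026). It bounds the projector error of a tangent-aligned quadratic fit by

$$C\left(h^2+\frac{\sigma}{h}+\frac{\sqrt{L_N}}{h}\right),\tag{1}$$

where $h$ is the neighborhood scale, $\sigma$ bounds the noise, and $L_N$ is the mean squared residual. That theorem assumes a well-conditioned latent design, feasibility of the true frame, and localization of all feasible frames near it. These premises are verified there for densities bounded below. The minimax theory of Aamari & Levrard (2019) also needs a density lower bound, and its constants diverge as that bound tends to zero.

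We show that degenerate anchors are necessarily rare. An anchor is degenerate only if the nearby sample follows the zero set of a polynomial at every small scale. Such anchors constrain one another strongly enough to form a set of codimension one.

The paper makes three contributions.

1. **Recovery from arbitrary samples.** We prove a residual bound for every fit and every smoothness $\beta>1$, outside a quantitatively small set of anchors (Theorem 3.1). For i.i.d. samples with a bounded density, (1) itself holds with high probability after all three premises are deleted (Theorem 3.4).
2. **A convex estimator.** The bound covers a convex relaxation of the frame. The resulting estimator uses no initialization, bandwidth, noise level or information about the sampling law.
3. **Matching lower bounds.** For independent samples, this estimator attains the minimax error tail at all thresholds simultaneously (Theorem 3.2). The exponents identify both the support dimension needed for consistency and the cost of a vanishing density.

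## 2 Problem Setup and Notations

Fix $1\le d<D$ and $\beta>1$, and put $k=\lceil\beta\rceil-1$. Let $\mathcal P_k$ be the real polynomials on $\mathbb R^d$ of degree at most $k$, and let $q=\dim\mathcal P_k$.

The class $\mathcal M$ consists of compact $d$-dimensional $C^k$ submanifolds $M\subset\mathbb R^D$ without boundary, of volume at most $V$, with the following property. Each $z\in M$ has a graph chart

$$\Gamma_z(t)=z+U_zt+g_z(t),\qquad M\cap B(z,1)\subset\Gamma_z(B_d(0,1))\subset M.$$

Here the balls are open, $U_z$ is a linear isometry onto $T_zM$, and $g_z$ takes values in $N_zM$, with $g_z(0)=0$ and $Dg_z(0)=0$. We require $\|D^lg_z\|_{\rm op}\le L$ for $2\le l\le k$, and that $D^kg_z$ be $(\beta-k)$-Hölder with constant $L$. The chart radius fixes the unit of length. The case $\beta=3$ is the Lipschitz-Hessian setting of (1).

We observe

$$x_i=x_i^*+\xi_i,\qquad x_i^*\in M,\qquad \|\xi_i\|\le\sigma\le\tfrac18,\qquad i=1,\dots,n.\tag{2}$$

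The noise need not be normal to $M$, centered or independent. The latent points are arbitrary unless stated otherwise, and may occupy any part of $M$. For an anchor $j$, write $u_i=x_i-x_j$ and let $\Pi_j^*$ be the orthogonal projector onto $T_{x_j^*}M$.

When the latent points are random, define

$$\mathfrak m(s)=\sup_{x\in\mathbb R^D}\frac1n\sum_{i=1}^n\mathbb P\{x_i^*\in B(x,s)\}.$$

The model $\mathcal D(\alpha,A,\sigma)$ consists of all instances of (2) with $M\in\mathcal M$, independent latent points, and $\mathfrak m(s)\le As^\alpha$ for every $s>0$. It includes i.i.d. and stratified sampling. The case $\alpha=d$ amounts to an upper bound on the average density. Smaller $\alpha$ permits singular laws.

Constants $C,c>0$ may change between lines. They depend only on $d,\beta,L,V$, the coefficient bound $K$ below, and $\alpha,A$ when these appear. In particular, they do not depend on $D$.

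## 3 Relaxed regression for tangent estimation

### 3.1 Polynomial regression with a relaxed frame

Fix $K\ge d^{k/2}L$. A *fit* is a polynomial map

$$F(u)=(I-W)u-T_0-\sum_{l=2}^kT_l\,u^{\otimes l},\tag{3}$$

where $T_0\in\mathbb R^D$, $T_l\in\mathbb R^{D\times D^l}$, $W$ is symmetric, and

$$0\preceq W\preceq I,\qquad \operatorname{tr}W=d,\qquad \|T_l\|_F\le K\quad(2\le l\le k).$$

Its tangent readout $\Pi(F)$ is a top-$d$ spectral projector of $W$.

**Relation to tangent-aligned regression.** Let $k=2$. Given an orthogonal frame $[P_1\mid P_2]$, an intercept $b$, and a quadratic map $\mathcal Q$ with coefficient norm at most $K$, the map

$$F(u)=P_2\{P_2^\top u-b-\mathcal Q(P_1^\top u)\}$$

is a fit with $\Pi(F)=P_1P_1^\top$. Its norm is the norm of the residual used by Anonymous (2026). Statements about every fit therefore cover every output of that method, with or without its Gram and trust-region constraints.

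### 3.2 The convex estimator

Define the *excess residual* at anchor $j$ by

$$\rho_j(F)=\max_{i:\ \|u_i\|\le1/2}\left\{\|F(u_i)\|-K\|u_i\|^\beta\right\}.\tag{4}$$

The row $i=j$ is included, so $\rho_j(F)\ge\|T_0\|\ge0$ and a minimizer $\widehat F_j$ exists. Set $\widehat\Pi_j=\Pi(\widehat F_j)$.

The fits form a convex set and $\rho_j$ is convex. For fixed $k$, the minimization is a semidefinite program of size polynomial in $n$ and $D$. Each neighbor is allowed the Taylor error appropriate to its own distance, so all scales are used together.

### 3.3 From residuals to recovery and minimax bounds

**Theorem 3.1 (Recovery from an arbitrary sample).** *Let $M\in\mathcal M$ and $0<w\le h\le1$. There is a set $\mathcal E\subset\{1,\dots,n\}$, determined by $M,h,w$ and the latent points, with the following properties.*

1. *For every $j\notin\mathcal E$, every noise realization in (2), and every fit $F$,*
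$$\|\Pi(F)-\Pi_j^*\|_F\le C\left(h^{\beta-1}+\frac{\sigma}{w}+\frac{\rho_j(F)}{w}\right).\tag{5}$$
*If $F$ minimizes (4) to within $\Delta_{\rm opt}$, then $\rho_j(F)$ may be replaced by $\Delta_{\rm opt}$.*
2. *The points $x_j^*$, $j\in\mathcal E$, can be covered by $Ch^{-1}w^{1-d}$ balls of radius $w$.*
3. *If the latent points are independent, with any laws, then*
$$\frac{\mathbb E|\mathcal E|}{n}\le C\left\{\frac1{nh^d}\left(\frac hw\right)^{(d-1)/\beta}+\frac{\mathfrak m(w)}{hw^{d-1}}\right\}.\tag{6}$$

The scales $h,w$ belong only to the analysis. With $\beta=3$ and $w=\delta h$, inequality (5) has the form of (1). The excluded anchors then occupy $C\delta w^{-d}$ balls, whereas covering $M$ takes order $w^{-d}$ balls.

For $d-1<\alpha\le d$, put

$$a=\alpha-d+1,\qquad\gamma=\frac{d-1}{a\beta},\qquad d_\alpha=d+(1-a)\gamma,$$

$$\Delta(h)=\min\left\{1,\ (nh^{d_\alpha})^{-1/(1+\gamma)}+\frac{\sigma^a}{h^{1+a(\beta-1)}}\right\}.$$

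Let $J$ be uniform on $\{1,\dots,n\}$ and independent of the sample. A failure probability at $J$ is the expected fraction of anchors at which estimation fails.

**Theorem 3.2 (Minimax error tail).** *Let $d-1<\alpha\le d$, $n\ge1$ and $0<h\le1$. Then*

$$\sup_{\mathcal D(\alpha,A,\sigma)}\mathbb P\{\|\widehat\Pi_J-\Pi_J^*\|_F>Ch^{\beta-1}\}\le C\Delta(h).\tag{7}$$

*If $L,V,A$ are large enough in terms of $d,\beta,\alpha$, then*

$$\inf_{\widetilde\Pi}\sup_{\mathcal D(\alpha,A,\sigma)}\mathbb P\{\|\widetilde\Pi_J-\Pi_J^*\|_F>ch^{\beta-1}\}\ge c\Delta(h),\tag{8}$$

*where the infimum is over all estimators. If instead $0\le\alpha\le d-1$, again with $L,V,A$ large, every estimator has worst-case probability at least $1/2$ of an error exceeding $c$. This last statement holds for every $n$, even with noiseless i.i.d. sampling.*

Thus, at fixed high confidence and without noise, the optimal error has order $n^{-(\beta-1)/d_\alpha}$. For $\alpha=d$ this is the classical rate, now with no density lower bound. For $d\ge2$, the effective dimension $d_\alpha$ diverges as $\alpha$ decreases to $d-1$.

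**Corollary 3.3 (Densities bounded only from above).** *Uniformly over $\mathcal D(d,A,\sigma)$,*

$$\mathbb E\|\widehat\Pi_J-\Pi_J^*\|_F\le C\sigma^{(\beta-1)/\beta}+C\begin{cases}n^{-(\beta-1)/d},&d>(\beta-1)^2,\\ n^{-(\beta-1)/d}\log(2n),&d=(\beta-1)^2,\\ n^{-\beta/(\beta+d-1)},&d<(\beta-1)^2.\end{cases}$$

*For large enough $L,V,A$, the same expression without the logarithm is a minimax lower bound, up to a constant.*

**The least-squares criterion.** The premises of (1) can also be removed without changing its loss. Fix an anchor $j$, and let

$$\mathcal I=\{i\ne j:\|u_i\|\le h\},\qquad N=|\mathcal I|,\qquad L_N(F)=\frac1N\sum_{i\in\mathcal I}\|F(u_i)\|^2.$$

**Theorem 3.4 (Returned-loss bound without design or localization premises).** *Let $0<h\le1/2$, $\sigma\le h/4$ and $0<\delta<1$. Suppose the latent points are i.i.d. on $M\in\mathcal M$, with density at most $A$. With probability at least $1-C\delta-C/(nh^d)$, we have $N\ge1$ and every fit satisfies*

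$$\|\Pi(F)-\Pi_j^*\|_F\le C\delta^{-3/2}\left(h^{\beta-1}+\frac\sigma h+\frac{\sqrt{L_N(F)}}h\right).$$

Appendix A contains all proofs.

## 4 Related Work

**Polynomial tangent estimation.** Jet fitting relies on a nondegenerate interpolation design (Cazals & Pouget, 2005). For integer $\beta$, Aamari & Levrard (2019, Theorems 2 and 3) prove the upper bound $h^{\beta-1}\vee\sigma/h$ at $h\asymp(\log n/n)^{1/d}$, and the noiseless lower bound $n^{-(\beta-1)/d}$. Their upper bound holds at all anchors and requires a density bounded above and below. We take from Anonymous (2026) the idea of bounding an arbitrary output by its own residual. Puchkin & Spokoiny (2022) and Aizenbud & Sober (2025) gain accuracy by averaging noise. They assume, respectively, a Lipschitz density bounded below and uniform sampling from a tube.

**Degenerate designs.** Distribution-free rates for regression function values are classical (Györfi et al., 2002). Derivatives differ because they can be unidentifiable on the support of the design. Gaïffas (2005) treats univariate regression with a prescribed degeneracy of the design density. Bertin & Klutchnikoff (2026) study how singular domain geometry affects pointwise density estimation. The thin boxes behind our exponent $\beta/(\beta+d-1)$ also govern the number of random points on a smooth hypersurface (Arias-Castro et al., 2005).

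**Sources of the techniques.** The relaxation of projectors is used in sparse and robust PCA (Vu et al., 2013; Lerman et al., 2015). Implicit polynomial fitting appears in Taubin (1991), and convex sets of data-compatible Taylor polynomials are central to Fefferman (2005). Lemma A.3 uses the idea that a set is graph-like when its cones meet it at boundedly many dyadic scales (Martikainen & Orponen, 2018). Lemma A.4 is a covering form of the classical estimate for logarithmic derivatives of polynomials (Macintyre & Fuchs, 1940). We also use maximal-determinant bases (Awerbuch & Kleinberg, 2008) and the exchange argument behind the sampling lemma of Gärtner & Welzl (2001). The versions needed here are proved below.

## 5 Discussion and limitations

At most anchors, orientation information follows from an upper bound on how much the sample can concentrate. A guarantee at every anchor is impossible, since an isolated point carries no such information.

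The lower bound (8) concerns the full model $\mathcal D$, and two of its features matter. First, its noise term uses uncentered perturbations. We do not claim that this term is optimal for centered normal noise. Second, its sampling term uses independent points with different laws. All upper bounds apply to i.i.d. data, but we do not determine the exact tail for that subclass. Remark A.7 shows that a vanishing density has a polynomial cost there too.

The logarithm in Corollary 3.3 may be removable. The parameters $d,\beta,K$ are supplied, the constants can grow quickly with $d$, and we report no experiments.

## A THEORETICAL ANALYSIS AND PROOFS

### A.1 Organization

Section A.2 reduces tangent error to the gradient of a scalar polynomial that is small on the sample. Sections A.3 and A.4 bound the set of points where such a gradient can be large. Section A.5 derives the upper bounds, and Section A.6 proves the lower bounds.

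### A.2 From fits to scalar polynomials

Every chart satisfies $\|Dg_z\|_{\rm op}\le L$. Hence $\Gamma_z$ is $(1+L)$-Lipschitz. Its inverse $x\mapsto U_z^\top(x-z)$ is $1$-Lipschitz.

**Lemma A.1 (Pullback of a fit).** *Let $\Gamma=\Gamma_z$ and $x_j^*=\Gamma(t_j)$. For every fit $F$ there is $p\in\mathcal P_k$ such that*

$$\|\Pi(F)-\Pi_j^*\|_F\le6d\,\|\nabla p(t_j)\|$$

*and, whenever $x_i^*=\Gamma(t_i)$,*

$$|p(t_i)|\le\|F(u_i)\|+C(\|t_i-t_j\|^\beta+\sigma).$$

*Proof.* Write $\Pi=\Pi_j^*$, $\Pi^\perp=I-\Pi$ and $e=\|(I-W)\Pi\|_{\rm op}$. Then

$$W-\Pi=(W-I)\Pi+\Pi(W-I)\Pi^\perp+\Pi^\perp W\Pi^\perp.$$

The first two terms each have Frobenius norm at most $\sqrt d\,e$. The third is positive semidefinite, with trace $d-\operatorname{tr}(W\Pi)=\operatorname{tr}((I-W)\Pi)\le de$. Thus $\|W-\Pi\|_F\le3de$. Since $\Pi(F)$ is a nearest rank-$d$ projector to $W$, we get $\|\Pi(F)-\Pi\|_F\le6de$.

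Put $G(t)=F(\Gamma(t)-x_j^*)$, so that $DG(t_j)=(I-W)D\Gamma(t_j)$. The matrix $D\Gamma(t_j)$ has range $T_{x_j^*}M$ and singular values at least one. Therefore some unit vector $v$ satisfies $\|DG(t_j)^\top v\|\ge e$. Let $p$ be the degree-$k$ Taylor polynomial of $\langle v,G\rangle$ at $t_j$. This gives the first claim.

All derivatives of $F$ of positive order are bounded by $C$ on $B(0,2L+3)$. By the chain rule, $D^kG$ is $(\beta-k)$-Hölder with constant $C$. Hence $|p(t_i)|\le\|G(t_i)\|+C\|t_i-t_j\|^\beta$. Finally, $\|G(t_i)-F(u_i)\|\le C\|\xi_i-\xi_j\|\le C\sigma$. □

**Lemma A.2 (Oracle residual).** *At every anchor, $\min_F\rho_j(F)\le C\sigma$.*

*Proof.* Use the chart at $z=x_j^*$. Define $F^*$ by $W=\Pi_j^*$, $T_0=0$, and the multilinear maps

$$T_l=\frac1{l!}D^lg_z(0)[U_z^\top\cdot,\dots,U_z^\top\cdot].$$

Their Frobenius norms are at most $d^{l/2}L\le K$, so $F^*$ is a fit.

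If $\|u_i\|\le1/2$, then $v_i=x_i^*-z$ has norm at most $3/4$. Thus $v_i=U_zt_i+g_z(t_i)$ with $\|t_i\|\le\|v_i\|$. The vector $F^*(v_i)$ is the Taylor remainder of $g_z$ at $t_i$, so $\|F^*(v_i)\|\le L\|v_i\|^\beta$. Both sides are $C$-Lipschitz functions of $v_i$ on the unit ball, and $\|u_i-v_i\|\le2\sigma$. It follows that $\|F^*(u_i)\|\le K\|u_i\|^\beta+C\sigma$. □

### A.3 Geometry of exceptional points

In this section and the next, constants depend only on $d,\beta$ unless indicated. Fix $0<\varepsilon\le1$ and put $r=\varepsilon^{1/\beta}\ge\varepsilon$. Partition $\mathbb R^d$ into half-open *grid cubes* of side $r$.

Let $(y_i)_{i\in S}$ be a finite family in $[0,1)^d$, with repetitions allowed. Call $j\in S$ *exceptional for $S$* if some $p\in\mathcal P_k$, called a *witness*, satisfies

$$\|\nabla p(y_j)\|>C_0,\qquad |p(y_i)|\le\|y_i-y_j\|^\beta+\varepsilon\quad\text{for all }i\in S.\tag{9}$$

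The constant $C_0=C_0(d,\beta)\ge1$ is fixed in the next proof. An exceptional index remains exceptional when other indices are deleted. A grid cube is *active for $S$* if it contains an exceptional point.

**Lemma A.3 (Few active cubes).** *Every finite family has at most $Cr^{1-d}$ active cubes.*

*Proof.* **Step 1: a cone for each witness.** Expand a witness as

$$p(y_j+v)=p(y_j)+\sum_{l=1}^kH_l(v),\qquad b_l=\max_{\|v\|=1}|H_l(v)|,$$

where $H_l$ is homogeneous of degree $l$. In particular, $b_1>C_0$.

The product of the forms $H_l/b_l$ with $b_l>0$ is a nonzero form. By compactness of the sets of normalized forms, its maximum modulus on the unit sphere is at least $2c_1$, for some $c_1=c_1(d,k)>0$. Each factor has modulus at most one, so at a maximizer each has modulus at least $2c_1$.

Normalized forms are uniformly Lipschitz on the sphere, and their moduli are even. Choose $\eta=\eta(d,k)\in(0,1]$ small and fix a finite $\eta$-net of the sphere. Some $e$ in this net then satisfies

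$$|H_l(v)|\ge c_1b_l\|v\|^l\quad\text{for all }l\text{ and all }v\in\mathcal C_e,\tag{10}$$

where $\mathcal C_e=\{v:\|v-\langle v,e\rangle e\|\le\eta|\langle v,e\rangle|\}$. Assign one such $e$ to each exceptional index as its *type*. Set $C_0=7d^{\beta/2}/c_1$.

**Step 2: the cone meets the sample at few scales.** Let $j$ have type $e$. Suppose $v=y_i-y_j\in\mathcal C_e$ and $s=\|v\|\ge r$. Applying (9) at $i$ and $j$ gives

$$\Big|\sum_lH_l(v)\Big|\le s^\beta+2\varepsilon\le3s^\beta\le3d^{\beta/2}s.$$

Suppose the largest of the numbers $b_ls^l$ were at least $2k/c_1$ times each of the others. Then (10) would give

$$\Big|\sum_lH_l(v)\Big|\ge\frac{c_1}2\max_lb_ls^l\ge\frac{c_1C_0}2s>3d^{\beta/2}s,$$

a contradiction. Hence there are $l\ne l'$ with $b_l,b_{l'}>0$ and

$$\frac{c_1}{2k}\le\frac{b_l}{b_{l'}}s^{l-l'}\le\frac{2k}{c_1}.$$

This confines $\log s$ to at most $k^2$ intervals of length at most $C$, determined by the witness. Also $s/2\le|\langle v,e\rangle|\le s$. Thus, for fixed $j$, these numbers $|\langle v,e\rangle|$ meet at most $N_0=N_0(d,\beta)$ dyadic intervals $[2^m,2^{m+1})$.

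**Step 3: a fact about the line.** Any finite $A_0\subset\mathbb R$ with more than $5^{N_0}$ elements has a point whose distances to the others meet more than $N_0$ dyadic intervals.

To see this, split the convex hull of $A_m$ into five equal intervals, and let $A_{m+1}$ be the part of $A_m$ in a most populated one. For $m\le N_0$, the set $A_m$ has at least two points. Its diameter $D_m$ is positive, and $D_{m+1}\le D_m/5$. Any $x\in A_{N_0}$ has a point of $A_m$ at distance in $[D_m/2,D_m]$. Consecutive distances in this list have ratio at least $5/2$, so they lie in $N_0+1$ different dyadic intervals.

**Step 4: counting in tubes.** For each type $e$, cover $[0,1)^d$ by $Cr^{1-d}$ tubes parallel to $e$, with cross-sections of diameter at most $\eta r$. In one tube, choose a maximal family of exceptional points of type $e$ whose heights $\langle y,e\rangle$ differ pairwise by at least $r$.

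Differences of these points lie in $\mathcal C_e$ and have length at least $r$. By Steps 2 and 3, the family has at most $5^{N_0}$ members. By maximality, every exceptional point of that type in the tube is within $2r$ of a member. Each tube therefore contributes at most $C$ active cubes. Summing over tubes and types proves the lemma. □

The next two lemmas locate the exceptional points inside an active cube.

**Lemma A.4 (Large logarithmic derivatives).** *Let $\Phi\not\equiv0$ be a vector of at most $q$ polynomials in $\mathcal P_k$. Let $\mathsf Q$ be a cube of side $R\ge\varepsilon$, and let $\lambda\ge1$. Then*

$$\{y\in\mathsf Q:\|\Phi(y)\|\le\lambda\varepsilon\|D\Phi(y)\|_F\}$$

*can be covered by $C_\lambda(R/\varepsilon)^{d-1}$ balls of radius $\varepsilon$.*

*Proof.* First let $\varphi$ be a nonconstant vector polynomial of degree at most $k$ in one variable. The real polynomial $\|\varphi\|^2$ has at most $2k$ complex roots. Suppose $s\in\mathbb R$ has distance $b>0$ from the nearest root. Factoring $\|\varphi\|^2$ gives $\|\varphi\|\le2^k\|\varphi(s)\|$ on $[s-b,s+b]$. By scaling and equivalence of norms on polynomials, $\|\varphi'(s)\|\le C\|\varphi(s)\|/b$. Consequently, for every $\tau>0$, the set

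$$\{s:\varphi'(s)\ne0,\ \|\varphi(s)\|\le\tau\|\varphi'(s)\|\}\tag{11}$$

lies within $C\tau$ of the roots and has length at most $C\tau$. For constant $\varphi$, it is empty.

If $\Phi$ is constant, the set in the lemma is empty. Otherwise take a maximal $\varepsilon$-separated subset of it. The open balls of radius $\varepsilon/2$ about these points are disjoint and lie in a cube of side $2R$.

On one such ball, let $m>0$ be the supremum of $\|D\Phi\|_F$. Then $\|\Phi\|\le(\lambda+1)\varepsilon m$ throughout the ball. Equivalence of norms shows that $D\Phi$ is $(Cm/\varepsilon)$-Lipschitz there. Hence $\|D\Phi\|_F\ge m/2$ on a subset of volume at least $c\varepsilon^d$. At each point of that subset, some coordinate $l$ satisfies

$$\partial_l\Phi\ne0,\qquad\|\Phi\|\le2\sqrt d(\lambda+1)\varepsilon\|\partial_l\Phi\|.$$

By (11) and Fubini's theorem, the points of the larger cube with this property have volume at most $C_\lambda R^{d-1}\varepsilon$. Dividing by $c\varepsilon^d$ bounds the number of separated points. □

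For a finite family of points $Y$, write $\|p\|_Y=\max_{y\in Y}|p(y)|$, with value zero if $Y$ is empty. Say that $y$ is *controlled by $Y$* if $|p(y)|\le q\|p\|_Y$ for all $p\in\mathcal P_k$.

For a grid cube $\mathsf Q$, let $Z_{\mathsf Q}(Y)$ consist of the points $y\in\mathsf Q$ that are controlled by $Y$ and for which some $p\in\mathcal P_k$ satisfies

$$\|p\|_Y\le(1+d^{\beta/2})\varepsilon,\qquad\|\nabla p(y)\|\ge1.\tag{12}$$

**Lemma A.5 (Controlled points).** *In any finite family, at most $q$ members fail to be controlled by the remaining members. Moreover, every $Z_{\mathsf Q}(Y)$ can be covered by $C(r/\varepsilon)^{d-1}$ balls of radius $\varepsilon$.*

*Proof.* Among the evaluation functionals $p\mapsto p(y)$ of the family, choose a basis of their span with maximal absolute determinant. By Cramer's rule, every other evaluation is a combination of these at most $q$ functionals, with coefficients in $[-1,1]$. This proves the first claim.

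For the second, suppose first that a nonzero $\Phi\in\mathcal P_k$ vanishes on $Y$. It then vanishes at all controlled points, and Lemma A.4 applies.

Otherwise the chosen basis consists of evaluations at $q$ points $z_1,\dots,z_q\in Y$. Let $\Phi=(\phi_1,\dots,\phi_q)$ be their Lagrange polynomials. The coefficient bound says that $\|\phi_l\|_Y\le1$. For $y\in Z_{\mathsf Q}(Y)$, control gives $\|\Phi(y)\|\le q^{3/2}$. Writing the polynomial in (12) as $p=\sum_lp(z_l)\phi_l$ gives $1\le C\varepsilon\|D\Phi(y)\|_F$. Thus $\|\Phi(y)\|\le C\varepsilon\|D\Phi(y)\|_F$, and Lemma A.4 applies again. □

### A.4 Counting exceptional points

**Proposition A.6 (Deterministic and expected counts).** *The exceptional points of any finite family can be covered by $C\varepsilon^{1-d}$ balls of radius $\varepsilon$.*

*Suppose also that $y_1,\dots,y_n$ are independent, each taking values in $[0,1)^d$ or being absent. Let $\nu$ bound the expected number of points in any ball of radius $\varepsilon$. Then the expected number of exceptional indices is at most*

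$$C\left(\varepsilon^{-(d-1)/\beta}+\varepsilon^{1-d}\nu\right).$$

*Proof.* For an index set $S$, let $Y_{S,\mathsf Q}$ be its points in $\mathsf Q$, and put

$$Z(S)=\bigcup_{\mathsf Q\text{ active for }S}Z_{\mathsf Q}(Y_{S,\mathsf Q}).$$

By Lemmas A.3 and A.5, $Z(S)$ can be covered by $C\varepsilon^{1-d}$ balls of radius $\varepsilon$. An exceptional point in $\mathsf Q$ belongs to $Y_{S,\mathsf Q}$, so it is controlled by that family. Its witness satisfies (12), because $(\operatorname{diam}\mathsf Q)^\beta=d^{\beta/2}\varepsilon$. It therefore lies in $Z(S)$. This proves the first claim.

Call an exceptional index $j$ *essential for $S$* if at least one of the following holds:

- it is the only exceptional index in its grid cube;
- its point is not controlled by the other points of $S$ in that cube.

Each active cube has at most $q+1$ essential indices. Every $S$ therefore has at most $Cr^{1-d}$ of them.

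Choose $I\subset\{1,\dots,n\}$ by fair coin flips, independently of the sample. Absent points are ignored throughout. Suppose $j\notin I$ is exceptional for the full sample. It is then exceptional for $I\cup\{j\}$. We claim that either $j$ is essential for $I\cup\{j\}$, or $y_j\in Z(I)$.

Indeed, suppose it is not essential. Its cube $\mathsf Q$ contains another exceptional index, which remains exceptional after $j$ is deleted. So $\mathsf Q$ is active for $I$. Also, $y_j$ is controlled by $Y_{I,\mathsf Q}$, and its witness satisfies (12). This proves the claim.

Let $X$ be the number of exceptional indices of the full sample. Then

$$\frac12\mathbb EX\le\sum_j\mathbb P\{j\notin I,\ j\text{ essential for }I\cup\{j\}\}+\sum_j\mathbb P\{j\notin I,\ y_j\in Z(I)\}.$$

Flipping the $j$th coin shows that the first sum equals

$$\sum_j\mathbb P\{j\in I,\ j\text{ essential for }I\}\le Cr^{1-d}.$$

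For the second sum, condition on $I$ and $(y_i)_{i\in I}$. This fixes $Z(I)$ and leaves the laws of the other points unchanged. The covering bound makes that sum at most $C\varepsilon^{1-d}\nu$. Since $r=\varepsilon^{1/\beta}$, the result follows. □

### A.5 Recovery bounds

**Cells.** Take a maximal $1/8$-separated subset of $M$. The graph charts show that $M\cap B(z,1/16)$ has volume at least $c$, so this subset has at most $C$ points. Partition $M$ into Borel pieces $M_z\subset B(z,1/8)$ indexed by them.

For $0<h\le1$, subdivide each piece using a grid of side $h$ in the coordinates of $\Gamma_z$. Call the resulting sets *cells*. There are at most $Ch^{-d}$ cells, each of diameter at most $\min\{1/4,(1+L)\sqrt d\,h\}$.

In a cell, write the chart coordinate as $t=t_0+hy$, with $y\in[0,1)^d$. Since $\Gamma_z$ is Lipschitz, the part of a cell lying over a $y$-ball of radius $\varepsilon$ can be covered by $C$ ambient balls of radius $\varepsilon h$. Its volume is at most $C(\varepsilon h)^d$.

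*Proof of Theorem 3.1.* Put $\varepsilon=w/h$. Let $\mathcal E$ consist of the indices that are exceptional for the family of $y$-coordinates in their own cell.

Apply Proposition A.6 in each cell. Its first claim gives a cover by $Ch^{-d}\varepsilon^{1-d}=Ch^{-1}w^{1-d}$ balls of radius $w$. Its second claim, with $\nu=Cn\,\mathfrak m(w)$, gives (6).

Now let $j\notin\mathcal E$ and let $F$ be a fit. Every index $i$ in the same cell has $\|u_i\|\le1/4+2\sigma\le1/2$. Hence

$$\|F(u_i)\|\le K\|u_i\|^\beta+\rho_j(F)\le C(h^\beta\|y_i-y_j\|^\beta+\sigma)+\rho_j(F).$$

Take $p$ from Lemma A.1 and set $\bar p(y)=p(t_0+hy)$. Throughout the cell,

$$|\bar p(y_i)|\le\Lambda(\|y_i-y_j\|^\beta+\varepsilon),\qquad\Lambda=C\left(h^\beta+\frac{\sigma+\rho_j(F)}\varepsilon\right).$$

Since $\bar p/\Lambda$ is not a witness, $h\|\nabla p(t_j)\|\le C_0\Lambda$. Lemma A.1 now gives (5). For an approximate minimizer, Lemma A.2 gives $\rho_j(F)\le C\sigma+\Delta_{\rm opt}$. □

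*Proof of (7).* We may assume $\delta:=\Delta(h)<1$. Set $w=(\delta h)^{1/a}\le h$. The definition of $\Delta$ gives $\sigma/w\le h^{\beta-1}$. By Theorem 3.1, the error of $\widehat\Pi_j$ is at most $Ch^{\beta-1}$ outside $\mathcal E$. Since $(d-1)/\beta=a\gamma$, the two terms in (6) satisfy

$$\frac{(h/w)^{a\gamma}}{nh^d}=\frac{\delta^{-\gamma}}{nh^{d_\alpha}}\le\delta,\qquad\frac{\mathfrak m(w)}{hw^{d-1}}\le\frac{Aw^a}h=A\delta.$$

Thus $\mathbb P\{J\in\mathcal E\}\le C\delta$. □

*Proof of Theorem 3.4.* Use cells at scale $h'=h/(2(1+L)\sqrt d)$. They have diameter at most $h/2$, so every other index in the anchor's cell belongs to $\mathcal I$.

For each index $i$, let $S_i$ be the indices in its cell. Let $\ell_i$ be the least constant such that

$$p(y_i)^2\le\ell_i\sum_{m\in S_i}p(y_m)^2\qquad\text{for all }p\in\mathcal P_k.$$

Within a cell, these leverages are the diagonal entries of an orthogonal projector of rank at most $q$. They sum to at most $q$, and so $\sum_i\ell_i\le Ch^{-d}$.

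Let $N_i$ be the number of selected neighbors of anchor $i$. It is at most the number of latent points within $2h$ of that anchor's cell. Each point is within $2h$ of at most $C$ cells, so $\sum_iN_i\ell_i\le Cn$. The same bound holds with $N_i$ replaced by this latent count, which does not depend on the noise. Exchangeability of the latent points and Markov's inequality therefore give

$$\ell_j\le\tfrac12,\qquad N\ell_j\le\delta^{-1},\tag{13}$$

outside an event of probability $C/(nh^d)+C\delta$.

Next condition on all latent points except $x_j^*$. In each cell, define $|p|_-^2=\sum p(y_i)^2$, summing over its indices other than $j$. If this seminorm is a norm, let $\Phi$ be an orthonormal basis of $\mathcal P_k$ for it. Otherwise let $\Phi$ be a nonzero polynomial with $|\Phi|_-=0$.

By Lemma A.4, the set $\{\|\Phi\|\le\delta\|D\Phi\|_F\}$ in the unit cube can be covered by $C\delta^{1-d}$ balls of radius $\delta$. Summing over cells, the anchor lies in one of these sets with probability at most $Ch^{-d}\delta^{1-d}(\delta h)^d=C\delta$. Exclude this event too.

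In the anchor's cell, (13) gives $p(y_j)^2\le2\ell_j|p|_-^2$ for every $p$. If the seminorm were degenerate, this would force $\Phi(y_j)=0$, which has been excluded. So it is a norm, $N\ge q$, and $\|\Phi(y_j)\|^2\le2\ell_j$. Expanding in the orthonormal basis yields

$$\|\nabla p(y_j)\|\le\|D\Phi(y_j)\|_F\,|p|_-\le\delta^{-1}\sqrt{2\ell_j}\,|p|_-.$$

Apply this to the polynomial of Lemma A.1 in $y$-coordinates. It satisfies

$$|p|_-\le\sqrt N\left\{\sqrt{L_N(F)}+C(h^\beta+\sigma)\right\}.$$

Using (13) and dividing by $h'$ proves the theorem. □

### A.6 Minimax lower bounds

We construct one sample with two explanations whose tangents differ at many anchors.

**Manifolds.** Fix a smooth convex body in $\mathbb R^{d+1}\subset\mathbb R^D$ whose boundary has reach at least $100$ and a flat face containing $[-10,10]^d\times\{0\}$. For smooth $f$ supported in $[-2,3]^d$, let $M_f$ be obtained by replacing that part of the face with the graph of $f$.

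If the $C^\beta$ norm of $f$ is small, the inverse function theorem expresses this graph over each of its tangent planes, with uniform $C^\beta$ bounds. The rest of the boundary is fixed and smooth. Thus $M_f\in\mathcal M$ once $L,V$ are large enough in terms of $d,\beta$. All these manifolds contain the *reserve cube* $[4,5]^d\times\{0\}$.

Let $\psi$ be smooth and $1$-periodic, with $\psi(s)=s$ for $|s|\le1/4$. Let $\chi$ be a smooth cutoff supported in $[-2,3]^d$ and equal to one on $[-1,2]^d$. For a small constant $c_0\in(0,1]$, put

$$\theta=c_0h^{\beta-1},\qquad f_0(t)=\theta h\,\psi(t_d/h)\chi(t).$$

The $C^\beta$ norm of $f_0$ is at most $Cc_0$.

Write $t=(t',t_d)$. For $0<w\le h^{1/a}/4$, define the union of slabs

$$\Sigma=\bigcup_{m=0}^{\lfloor1/h\rfloor}\left\{t:\ t'\in[-\tfrac12,\tfrac32]^{d-1},\ |t_d-mh|\le w\right\}.$$

Its volume has order $w/h$. On the $m$th slab, $f_0(t)=\theta(t_d-mh)$.

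The planes with slopes $\pm\theta e_d$ have projector distance $2\sqrt2\,\theta/(1+\theta^2)>\theta$. Any estimate is therefore farther than $\theta/2$ from at least one of them.

**Mass bound.** A measure on $\Sigma$ with Lebesgue density at most $Cw^{a-1}$ gives a ball of radius $s$ mass at most

$$\begin{cases}Cw^{a-1}s^d,&s\le w,\\ Cw^as^{d-1},&w\le s\le h,\\ C(w^a/h)s^d,&h\le s\le1.\end{cases}\tag{14}$$

Each expression is at most $Cs^\alpha$. Lifting the measure to a graph preserves this bound. So does adding uniform mass at most one on the reserve cube. For $s>1$, the bound is automatic for a probability measure. Average laws of this form are therefore admissible when $A$ is large enough.

**The noise term in (8).** Suppose $\sigma>0$ and take

$$w=\tfrac14\min\{\sigma h^{1-\beta},h^{1/a}\}.$$

Draw the $t_i$ independently. With probability $w^a/h$ use the uniform law on $\Sigma$, and otherwise use the uniform law on $[4,5]^d$. Under the two hypotheses, set

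$$x_i^*=(t_i,\pm f_0(t_i))\in M_{\pm f_0},\qquad x_i=(t_i,0).$$

The noise has norm at most $\theta w\le\sigma$, and (14) applies. The observations are identical under both hypotheses. Whenever $t_J\in\Sigma$, an estimator errs by more than $\theta/2$ under at least one of them. Its worst-case failure probability is at least

$$\frac{w^a}{2h}\ge c\min\{1,\sigma^ah^{-1-a(\beta-1)}\}.\tag{15}$$

**The sampling term in (8).** This construction is noiseless. Suppose first that $nh^{d_\alpha}\ge1$, and set

$$\delta=(nh^{d_\alpha})^{-1/(1+\gamma)},\qquad w=\tfrac14(\delta h)^{1/a},\qquad r=(h^{\beta-1}w)^{1/\beta}\le h.$$

Consider centers $b=(b',b_d)$ with $b'\in r\mathbb Z^{d-1}\cap[0,1]^{d-1}$ and $b_d\in h\mathbb Z\cap[0,1]$. Associate with $b$ the block

$$\{t:\|t'-b'\|_\infty\le r/4,\ |t_d-b_d|\le w\}\subset\Sigma.$$

The number of blocks satisfies

$$B\asymp h^{-1}r^{1-d}\asymp h^{-d_\alpha}\delta^{-\gamma}=n\delta.\tag{16}$$

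Choose a smooth $\chi_0$ supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Put

$$\chi_b(t)=\chi_0\big((t'-b')/r,\ (t_d-b_d)/h\big).$$

These functions have disjoint supports, and $\chi_b=1$ on block $b$. Let all the offsets $\omega_b^+,\omega_b^-$ be independent and uniform on $[-\theta w,\theta w]$. Define

$$f_\pm=\pm f_0+\sum_b\omega_b^\pm\chi_b.$$

Since $\theta w=c_0r^\beta$, derivatives of the sum of order $l\le k+1$ are bounded by $Cc_0r^{\beta-l}$. Its $C^\beta$ norm is therefore at most $Cc_0$, and $M_{f_\pm}\in\mathcal M$ for small $c_0$. On every block, $\nabla f_\pm=\pm\theta e_d$.

Assign $\min\{B,n\}$ indices to distinct blocks. Draw the remaining points independently and uniformly from the reserve cube. For the index assigned to $b$, draw $t'$ independently and uniformly from the block's base, and observe $(t',t_d,\zeta)$, where

$$t_d=b_d+\frac{\omega_b^--\omega_b^+}{2\theta},\qquad\zeta=\frac{\omega_b^++\omega_b^-}2.$$

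Then $|t_d-b_d|\le w$, and

$$\zeta=\theta(t_d-b_d)+\omega_b^+=-\theta(t_d-b_d)+\omega_b^-.$$

Thus the entire sample lies on both $M_{f_+}$ and $M_{f_-}$.

Condition on all the offsets $\omega^+$. This fixes $M_{f_+}$ and leaves the sample points independent. In each used block, $t_d$ is uniform on an interval of length $w$. By (16), the average coordinate density on $\Sigma$ is at most

$$\frac C{nr^{d-1}w}\le\frac{C\delta h}w\le Cw^{a-1}.$$

By (14), this conditional law belongs to $\mathcal D(\alpha,A,0)$. The same holds for $M_{f_-}$ after conditioning on $\omega^-$ instead.

At every assigned index, an estimator errs by more than $\theta/2$ for at least one sign. Averaging over the offsets, its two failure probabilities sum to at least $\min\{B,n\}/n$. Each is an average of failure probabilities in the model. Its worst-case failure probability is therefore at least

$$\frac{\min\{B,n\}}{2n}\ge c\delta.\tag{17}$$

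If $nh^{d_\alpha}<1$, apply this construction at the larger scale $n^{-1/d_\alpha}$. It gives a constant failure probability at a larger error threshold. Taking the larger of (15) and (17) proves (8).

**The case $\alpha\le d-1$.** Take $h=1$ and sample uniformly from $[0,1]^{d-1}\times\{0\}\times\{0\}$. This law satisfies the mass condition and is supported on both $M_{f_0}$ and $M_{-f_0}$. Their slopes there are $\pm c_0e_d$. The same two-point argument completes the proof of Theorem 3.2. □

*Proof of Corollary 3.3.* For $\alpha=d$ and $s=h^{\beta-1}$, the two terms of $\Delta(h)$ are

$$\left(\frac{n^{-(\beta-1)/d}}s\right)^{\kappa}\quad\text{and}\quad\left(\frac{\sigma^{(\beta-1)/\beta}}s\right)^{\beta/(\beta-1)},\qquad\kappa=\frac{d\beta}{(\beta-1)(\beta+d-1)}.$$

The number $\kappa-1$ has the sign of $d-(\beta-1)^2$. The error never exceeds $\sqrt{2d}$, so integrating (7) over $0<s\le1$ gives the upper bound. For the lower bound, combine (8) with Markov's inequality at $h=n^{-1/d}$, at $h=1$, and, if $\sigma>0$, at $h=\sigma^{1/\beta}$. □

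**Remark A.7 (A lower bound for identically distributed samples).** In the block construction, take $\alpha=d$, $h=1$ and $w=cn^{-2/(2+\gamma)}$. Then $B\asymp w^{-\gamma}$. Fix a sign and its offsets. Send each point independently to a uniformly chosen block with probability $w$, and otherwise to the reserve cube. Within a block, use the conditional law described above. The resulting sample is i.i.d. with bounded density.

Given that the anchor is sent to a block, the probability that some block is used twice is at most $(nw+n^2w^2)/B$. This is at most $1/2$ for small $c$. Given any assignment without repetitions, the observations have the same law under both signs after averaging over offsets. The minimax mean error is therefore at least a constant times $n^{-2/(2+\gamma)}$.

For $d=2$ and $\beta=3$, this lower bound is $n^{-6/7}$. With a density bounded below, the noiseless rate of Aamari & Levrard (2019) is $(\log n)/n$.
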